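# The Exact Long-Horizon Delay Margin of Prediction Exchange in Distributed Model Predictive Consensus of Single-Input Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much delay the robust distributed model predictive control (DMPC) consensus protocol of Wei, Liu and Shi can tolerate. We consider identical single-input linear agents, a common time-varying delay between $1$ and $\bar\tau$ that preserves the order of messages, and sufficiently long prediction horizons. While the constraints are inactive, the closed loop is governed by the number $\Theta=\mu_*\inf_{r\ge1}r^{\bar\tau}\max_{|z|=r}|T(z)|$. Here $T$ is the local complementary sensitivity, and $\mu_*$ is the largest modulus of a nontrivial eigenvalue of the averaging matrix. The disagreement dynamics are exponentially stable if $\Theta<1$, and some periodic delay makes them exponentially unstable if $\Theta>1$. If $\Theta>1$ and the gain satisfies $0<|KB|<1$, we construct runs of the constrained protocol that start arbitrarily close to consensus, stay feasible, and do not converge to consensus. Hence convergence to a neighborhood cannot in general be improved to exact consensus. On the other hand, a sufficiently large lower bound on the delay restores stability. For the unstable example of Wei, Liu and Shi, the long-horizon margin is exactly $3$ with their gain and exactly $5$ with the best gain.

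## I. Introduction

In many DMPC algorithms for multi-agent systems (MAS), each agent plans against the trajectories that its neighbors announced earlier. This looks like a natural remedy for communication delays, since an old prediction still contains an estimate of the present. However, every announced trajectory is itself a response to older announcements, so prediction errors form a feedback loop of their own. This paper finds the exact stability threshold of that loop for long horizons.

### A. Related work

Assumed trajectories and compatibility constraints go back at least to Dunbar and Murray [2]. Franco et al. [3] give sufficient stability conditions for receding horizon control with delayed information. Wei, Liu and Shi [1] combine assumed trajectories with the pre-stabilizing parametrization of [4]. They state that constrained linear MAS then converge to a neighborhood of the consensus set under bounded varying delays, while their simulations show exact consensus. They do not decide whether the neighborhood is needed. Recently, Noroozi [5] showed that a different DMPC formulation, based on convex hulls, does not enforce the strictness property used to prove consensus. That obstruction does not involve delays.

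Exact conditions are known for related linear problems. You and Xie [6] characterize consensusability by delay-free static feedback. Miekkala and Nevanlinna [7] characterize the convergence of waveform relaxation, which iterates trajectories on a fixed time axis, by a frequency-domain gain.

For a single banded Toeplitz matrix of growing size, the limiting spectrum was found by Schmidt and Spitzer [8], and boundary modifications are treated in [9]. Exponential weights give upper bounds on such spectra. These bounds need not be attained, a gap related to the remnant instability of Sandstede and Scheel [10]. Our sufficiency proof uses these classical weights. The main new step is the converse: when the delay may vary, the weighted bound is the true threshold.

**TABLE I.** Comparison with the closest results.

| Work | Setting | Type of result |
|---|---|---|
| [6] | Static consensus feedback, no delay | Exact condition |
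| [7] | Trajectory iteration, fixed time axis | Exact condition |
| [8], [9] | One large (quasi-)Toeplitz matrix | Limiting spectrum |
| [1] | Prediction exchange, varying delays | Convergence to a neighborhood |
| **This paper** | Protocol of [1], single input, in-order delays, long horizons | Exact threshold, necessity of the neighborhood |

### B. Contribution

All results concern single-input agents, common in-order delays and sufficiently long horizons.

1) **Exact delay margin.** With inactive constraints, the protocol is stable if $\Theta<1$ and unstable if $\Theta>1$ (Theorem 1). The instability persists under any fixed linear rule that extends each mode of a prediction from its terminal state.

2) **The neighborhood cannot be removed.** If $\Theta>1$ and $0<|KB|<1$, the constrained protocol has feasible runs whose disagreement does not vanish. For small tubes, the remaining disagreement is proportional to the tube radius (Theorem 2).

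3) **Limits of gain design and the benefit of older predictions.** If $\mu_*\rho(A)>1$, no admissible gain tolerates $\bar\tau\ge n(\rho(A)+1)/(\rho(A)-1)$. Under the extension rule of [1], every admissible gain tolerates any bounded delay range whose lower end is large enough (Corollary 1).

Section II recalls the protocol, and Section III describes how delayed predictions propagate. Section IV proves the threshold. Section V treats the constraints and the choice of gain. Section VI gives two examples, and Section VII concludes.

### C. Notations

The spectral radius is $\rho(\cdot)$, and a matrix is Schur if its spectral radius is below one. The Euclidean norm and its induced norm are $\|\cdot\|$. For a sequence $y=(y(k))_{k\ge0}$ and $r>0$, let $\|y\|_r^2:=\sum_{k\ge0}r^{-2k}\|y(k)\|^2$. Note that $\|y(\cdot+d)\|_r\le r^d\|y\|_r$ for integers $d\ge0$.

## II. Preliminaries

### A. Communication graph

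Let $\mathcal G$ be a connected undirected graph with $M\ge2$ agents, edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Put $a_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and $a_{ij}=0$ otherwise. The matrix $[a_{ij}]$ is diagonalizable, with eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_M\ge-1$. Define
$$\mu_*:=\max_{i\ge2}|\mu_i|\in(0,1].$$
Every bipartite graph has $\mu_*=1$.

### B. The robust DMPC-based protocol

Agent $i$ obeys $x_i(t+1)=Ax_i(t)+Bu_i(t)$, with $x_i\in\mathbb R^n$ and a scalar input $u_i\in\mathcal U_i\supseteq[-\bar u,\bar u]$, $\bar u>0$. For $K\in\mathbb R^{1\times n}$, write
$$A_K:=A+BK,\qquad A_\mu:=A_K-\mu BK.$$

**Assumption 1.** The gain is *admissible*, that is,
$$\rho_0:=\max\{\rho(A_K),\rho(A_{\mu_2}),\dots,\rho(A_{\mu_M})\}<1.$$

These are the spectral conditions in Lemma 1 and Assumption 2 of [1].

**Assumption 2.** At time $t\ge1$, all agents use the predictions made at time $f(t):=t-\tau(t)\ge0$, where $1\le\tau(t)\le\bar\tau<N$ and $N$ is the horizon. The delays are *in order*, that is, $f$ is nondecreasing.

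The common time stamp is part of the protocol in [1]. The ordering is an added requirement. It restricts our positive results and strengthens the negative ones.

At time $t$, agent $i$ minimizes a positive definite quadratic form in $c_i(t|t),\dots,c_i(t+N-1|t)$. Its predicted trajectory starts at $x_i(t)$ and is driven by
$$u_i(t+k|t)=K\sum_ja_{ij}\big(x_i(t+k|t)-\hat x_j(t+k|t)\big)+c_i(t+k|t).$$
The constraints, for $0\le k<N$, are
$$
\begin{gathered}
u_i(t+k|t)\in\mathcal U_i,\qquad \|x_i(t+k|t)-\hat x_i(t+k|t)\|<\eta,\\
\sum_ja_{ij}\,x_i(t+N|t)^{\mathrm T}S\big(x_i(t+N|t)-\hat x_j(t+N|t)\big)\le\epsilon^2/M,
\end{gathered}\tag{1}
$$
where $S\succeq0$ and $\eta,\epsilon>0$. The first input is applied.

The assumed trajectory is initialized by $\hat x_j(k|0)=A^kx_j(0)$. For $t\ge1$, it is the prediction made at time $f(t)$. As in the proof of [1, Lemma 2], this prediction is continued beyond its horizon by the delay-free feedback $K\sum_ja_{ij}(x_i-x_j)$.

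### C. Problem formulation

Whenever $c_i=0$ is feasible, it is the unique optimum. This is the case if all predicted and assumed states generated with $c_i=0$ have norm at most $c_0\min\{\bar u,\eta,\epsilon\}$, for a constant $c_0>0$ depending only on $K$, $S$ and $M$.

The closed loop is then linear and splits along the eigenvectors of $[a_{ij}]$. Let $X_t(k)\in\mathbb R^n$ be the component of $(x_i(t+k|t))_i$ along an eigenvector with eigenvalue $\mu$. We call $X_t=(X_t(0),\dots,X_t(N))$ a *plan*. For $t\ge1$,
$$
\begin{aligned}
X_t(0)&=X_{t-1}(1),\\
X_t(k+1)&=A_KX_t(k)-\mu BK\,X_{f(t)}(k+\tau(t)),\qquad 0\le k<N,
\end{aligned}\tag{2}
$$
where every plan is extended by
$$X(N+j)=A_\mu^jX(N),\qquad j\ge1.\tag{3}$$

**Definition 1.** The exchange is *stable* for a class of delays if there are $C>0$ and $\lambda<1$ such that $\|X_t\|\le C\lambda^t\|X_0\|$ for all $X_0$, all $\mu\in\{\mu_2,\dots,\mu_M\}$ and all delays in the class. It is *unstable* if, for one such $\mu$, a periodic delay in the class gives an exponentially growing solution.

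The local complementary sensitivity and its maximum modulus are
$$T(z):=-K(zI-A_K)^{-1}B=\sum_{k\ge1}h_kz^{-k},\qquad \mathcal M(r):=\max_{|z|=r}|T(z)|,$$
for $r>\rho(A_K)$. The matrix determinant lemma gives
$$\det(zI-A_\mu)=\det(zI-A_K)\,\big(1-\mu T(z)\big).\tag{4}$$
Our objective is to show that stability for large $N$ is decided by
$$\Theta(\bar\tau):=\mu_*\inf_{r\ge1}r^{\bar\tau}\mathcal M(r).$$

## III. Delayed predictions among MAS

### A. Deviations and residuals

For $t\ge1$ and $k\ge0$, define the deviation from the assumed trajectory,
$$D_t(k):=X_t(k)-X_{f(t)}(k+\tau(t)).$$
Define the residual $R_t(k):=\mu KD_t(k)$ for $k<N$, and $R_t(k):=0$ for $k\ge N$. Then (2) and (3) give
$$X_t(k+1)=A_\mu X_t(k)+BR_t(k),\qquad k\ge0.\tag{5}$$
Suppose that $X_{f(t)}$ also has the form (5), as it does when $f(t)\ge1$. Subtracting its recursion from (2) yields
$$D_t(k+1)=A_KD_t(k)-BR_{f(t)}(k+\tau(t)),\qquad 0\le k<N.\tag{6}$$

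### B. Delay words

A *word* of length $m$ is a nondecreasing map $f:\{1,\dots,m\}\to\{0,\dots,m-1\}$ with $1\le t-f(t)\le\bar\tau$. It has *type* $(l,m)$ if the chain $m,f(m),f(f(m)),\dots$ reaches $0$ in $l$ steps. By (2), a word determines a matrix $W$ of order $n(N+1)$ with $X_m=WX_0$.

Any two words can be concatenated. Their types add and their matrices multiply. Repeating a word with $\rho(W)>1$ therefore proves instability.

Every type with $1\le l\le m\le\bar\tau l$ occurs. To see this, choose $0=t_0<\dots<t_l=m$ with gaps at most $\bar\tau$. Put $f(t)=0$ for $t<t_1$. Otherwise put $f(t)=\max\{t_{j-1},t-\bar\tau\}$, where $t_j$ is the last chosen point not exceeding $t$.

Let $c_{l,m}$ be the coefficient of $z^{-m}$ in $T(z)^l$.

**Lemma 1.** *For a fixed word of type $(l,m)$,*
$$\lim_{N\to\infty}N^{-1}\operatorname{tr}W=\mu^lc_{l,m}.$$
*In particular, if $|\mu^lc_{l,m}|>n$, then $\rho(W)>1$ for all large $N$.*

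*Proof.* Call a matrix negligible if its rank and norm are bounded independently of $N$. Such a matrix has bounded trace.

Let $\mathbf H$ be the lower triangular block Toeplitz matrix formed from the coefficients of $H(z)=-\mu(zI-A_K)^{-1}BK$. Its norm is bounded because $A_K$ is Schur. Let $(\mathbf JX)(k)=X(k+1)$ for $k<N$, and $(\mathbf JX)(N)=0$.

By (2), $X_t$ differs from $\mathbf H\mathbf J^{\tau(t)}X_{f(t)}$ by a bounded linear function of $X_{t-1}(1)$ and $X_{f(t)}(N)$. The commutator $\mathbf{HJ}-\mathbf{JH}$ is supported on the first block column and the last block row, so it is negligible. Induction along the chain shows that $W-\mathbf H^l\mathbf J^m$ is negligible.

Of the diagonal blocks of $\mathbf H^l\mathbf J^m$, $N+1-m$ equal the coefficient of $z^{-m}$ in $H^l$, and the others vanish. Since $\operatorname{tr}H^l=(\mu T)^l$, the limit follows. The last claim follows from $|\operatorname{tr}W|\le n(N+1)\rho(W)$. ∎

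## IV. The exact delay margin

We first prove a sufficient condition. We then derive a property that must hold when no word is unstable, and show in Theorem 1 that it fails above the threshold.

### A. Stability result

The next lemma also allows a lower bound $\underline\tau$ on the delay, with $1\le\underline\tau\le\bar\tau$.

**Lemma 2.** *Let Assumption 1 hold. Suppose that for some $r>\rho_0$,*
$$\mu_*\max\{r^{\underline\tau},r^{\bar\tau}\}\,\mathcal M(r)<1.\tag{7}$$
*Then, for all large $N$, the exchange is stable for the delays that satisfy Assumption 2 and $\tau(t)\ge\min\{t,\underline\tau\}$.*

*Proof.* By continuity, there are $\rho_0<r_1<r_2$ and $\theta\in(0,1)$ such that the left side of (7) is at most $\theta$ at both radii. Fix $\omega>1$ with $\omega^{\bar\tau}\theta<1$. For an arbitrary final time $t_*$, write $\langle y\rangle:=\sum_{\bar\tau<t\le t_*}\omega^ty_t$.

Constants $C$ below are independent of $N$, while constants $C_N$ may depend on $N$. Neither depends on $t_*$ or on the delays. Quantities with time index at most $\bar\tau$ are bounded by $C_N\|X_0\|$, so we consider $t>\bar\tau$. By Parseval's identity, convolution with $(h_k)$ has gain at most $\mathcal M(r)$ in $\|\cdot\|_r$.

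*Step 1: from the start of the horizon to its end.* Solving (6) gives
$$
\begin{aligned}
\|R_t\|_{r_1}&\le\theta\|R_{f(t)}\|_{r_1}+C\|D_t(0)\|,\\
\|D_t(N)\|&\le Cr_1^N\big(\|R_{f(t)}\|_{r_1}+\|D_t(0)\|\big).
\end{aligned}
$$
Each application of $f$ moves back at most $\bar\tau$ steps. Iterating the first inequality therefore yields
$$\|R_t\|_{r_1}\le C\sum_{j=1}^t\theta^{(t-j)/\bar\tau}\|D_j(0)\|+C_N\theta^{t/\bar\tau}\|X_0\|.\tag{8}$$
Summing with the weights $\omega^t$, we obtain
$$\langle\|D(N)\|\rangle\le Cr_1^N\langle\|D(0)\|\rangle+C_N\|X_0\|.\tag{9}$$

*Step 2: from the end of the horizon to its start.* Put $V_t(k):=0$ for $k<N$, and
$$V_t(k):=\mu KD_t(k)=\mu KA_\mu^{k-N}D_t(N),\qquad k\ge N.$$
Since $r_2>\rho(A_\mu)$, we have $\|V_t\|_{r_2}\le Cr_2^{-N}\|D_t(N)\|$. For every $k\ge0$,
$$X_t(k+1)=A_KX_t(k)-\mu BKX_{f(t)}(k+\tau(t))-BV_t(k).$$
Let $E_t(k):=X_t(k)-X_{t-1}(k+1)$, so that $E_t(0)=0$. Subtract the last equation at $(t-1,k+1)$ from that at $(t,k)$, and telescope the assumed trajectories. This gives $E_t(k+1)=A_KE_t(k)-BY_t(k)$, where
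$$Y_t(k):=\mu\!\!\sum_{f(t-1)<j\le f(t)}\!\!KE_j(k+t-j)+V_t(k)-V_{t-1}(k+1).$$
Hence $\|KE_t\|_{r_2}\le\mathcal M(r_2)\|Y_t\|_{r_2}$ and $\|E_t\|_{r_2}\le C\|Y_t\|_{r_2}$.

In the sum defining $Y_t$, we have $\underline\tau\le t-j\le\bar\tau$. Since $f$ is nondecreasing, each $j$ occurs for at most one $t$. Therefore
$$\langle\|Y\|_{r_2}\rangle\le\omega^{\bar\tau}\theta\,\langle\|Y\|_{r_2}\rangle+Cr_2^{-N}\langle\|D(N)\|\rangle+C_N\|X_0\|.$$
Because $D_t(0)=\sum_{f(t)<j\le t}E_j(t-j)$, it follows that
$$\langle\|D(0)\|\rangle\le Cr_2^{-N}\langle\|D(N)\|\rangle+C_N\|X_0\|.\tag{10}$$

*Step 3: closing the loop.* The product of the gains in (9) and (10) is $C(r_1/r_2)^N$, which is below one for large $N$. Thus $\langle\|D(0)\|\rangle\le C_N\|X_0\|$ for every $t_*$. By (8), the residuals decay exponentially. Since $A_\mu$ is Schur and $X_{t+1}(0)=X_t(1)$, equation (5) gives exponential decay of the plans. ∎

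### B. Characteristic determinants of two words

Suppose that $T\ne0$, and let $\nu$ be the least index with $h_\nu\ne0$. Fix $\mu\neq0$, $r_*\ge1$ and integers $l\ge1$ and $m$ with $\nu l<m<\bar\tau l$. Write
$$b(z):=z^m(\mu T(z))^l=P(z)/Q(z),$$
with $P,Q$ coprime and $Q$ monic of degree $q$. The zeros of $Q$ lie in the open unit disc, and $\deg P=q+e$ with $e:=m-\nu l\ge1$. Let $p_*$ be the leading coefficient of $P$. For $s=(s_1,s_2)\in\mathbb C^2$, put
$$F_s(z):=Q(z)-(s_1+s_2z)P(z),\qquad \Omega:=\{s:|s_1|+|s_2|<1\}.$$

We use the following classical fact [11, Ch. III, §1]. For an irreducible complex plane curve of degree $d\ge2$, the monodromy group of its $d$ intersection points with a moving transversal line is the full symmetric group. The map $z\mapsto[Q:P:zP]$ is birational onto such a curve, of degree $q+e+1$. Hence continuation in $s$ realizes every permutation of the roots of $F_s$. This remains true if an algebraic hypersurface is removed from the parameter space.

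**Lemma 3.** *Suppose that for infinitely many $N$, every word has $\rho(W)\le1$. Then there is a holomorphic function $G$ without zeros on $\Omega$ such that:*

*(a) for all sufficiently small $s$ with $s_2\ne0$, exactly $e+1$ roots $z_i$ of $F_s$ lie outside the circle $|z|=r_*$, and their product satisfies $|G(s)|=|p_*s_2\prod z_i|$;*

*(b) for all $s\in\Omega$ with $s_2\ne0$ and any $e+1$ of the roots of $F_s$, we have $|G(s)|\ge|p_*s_2\prod z_i|$.*

*Proof.* Let $N$ run through the given infinite set. Take words of types $(l,m)$ and $(l,m+1)$, with matrices $W_1$ and $W_2$, and put
$$\Phi_N(s):=\det(I-s_1W_1-s_2W_2).$$

*Step 1: the limit on $\Omega$.* Every product of $W_1$ and $W_2$ is the matrix of a word. Hence
$$|\operatorname{tr}(s_1W_1+s_2W_2)^k|\le n(N+1)(|s_1|+|s_2|)^k.$$
By Lemma 1, this trace divided by $N$ tends to the mean $\pi_k(s)$ of $((s_1+s_2z)b(z))^k$ over $|z|=r_*$. On $\Omega$, we have $\Phi_N=\exp(-\sum_{k\ge1}\operatorname{tr}(s_1W_1+s_2W_2)^k/k)$. Dominated convergence gives
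$$|\Phi_N(s)|^{1/N}\to|G(s)|,\qquad G:=\exp\Big(-\sum_{k\ge1}\pi_k/k\Big).\tag{11}$$
For small $s$, $\log|G(s)|$ is the mean of $\log|F_s/Q|$ over $|z|=r_*$. Rouché's theorem and Jensen's formula now give (a).

*Step 2: a recurrence in $N$.* Treat $X_0$ and all intermediate plans of both words as unknowns. Impose (2) for each word, together with
$$X_0-s_1X_m^{(1)}-s_2X_{m+1}^{(2)}=0.$$
The equations for the intermediate plans are unit triangular when ordered by time and then by $k$. By the Schur complement formula, the whole system has determinant $\Phi_N(s)$.

Now order both equations and unknowns by $k$ first. The matrix becomes block banded. Its block rows are translates of one another, apart from a fixed number at each end, whose form does not depend on $N$.

Expand the determinant row by row, recording which columns within the band have been used. This finite state determines the possible choices in the next row and their signs. The transfer-matrix method [12, §4.7] thus gives
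$$\Phi_N(s)=v_1(s)^{\mathrm T}\,\Gamma(s)^{N-N_1}v_2(s)$$
for all large $N$. The integer $N_1$ and the polynomial matrices $v_1,\Gamma,v_2$ do not depend on $N$.

*Step 3: the limit outside $\Omega$.* Remove an algebraic hypersurface from $\mathbb C^2$ so that, on the remaining connected set $U$, the roots of $F_s$ are simple, $s_2\ne0$, and the distinct nonzero eigenvalues of $\Gamma$ neither collide nor vanish. On the universal cover $\widetilde U$, these roots, these eigenvalues and their spectral projections are holomorphic.

Expand $\Gamma^{N-N_1}$ spectrally and group the eigenvalues that are constant multiples of one another. For large $N$, we obtain a finite sum
$$\Phi_N=\sum_j\alpha_{j,N}\,\gamma_j^N.$$
Here the functions $\gamma_j$ are pairwise non-proportional, and all $\alpha_{j,N}$ lie in one finite-dimensional space of holomorphic functions. In any norm on this space, they grow at most exponentially in $N$.

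Pass to a subsequence along which $\|\alpha_{j,N}\|^{1/N}\to\sigma_j$, and along which $\alpha_{j,N}/\|\alpha_{j,N}\|$ converges whenever $\sigma_j>0$. On a dense open subset of $\widetilde U$, these limit functions do not vanish and the positive numbers among the $\sigma_j|\gamma_j|$ are distinct. On that subset,
$$|\Phi_N|^{1/N}\to\Psi:=\max_j\sigma_j|\gamma_j|.$$
Since $\Phi_N$ is a function of $s$ alone, the continuous function $\Psi$ is invariant under deck transformations. By (11), it equals $|G|$ over $\Omega\cap U$.

*Step 4: permuting the roots.* By (a), there are an index $j$ and a set $I$ of $e+1$ roots such that
$$\sigma_j|\gamma_j|=\Big|p_*s_2\prod_{i\in I}z_i\Big|$$
on a nonempty open subset of $\widetilde U$. Holomorphic functions with equal modulus on an open set differ by a unimodular constant, so this identity holds on all of $\widetilde U$. Thus $\Psi\ge|p_*s_2\prod_{i\in I}z_i|$ everywhere.

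Deck transformations preserve $\Psi$ and carry $I$ to every set of the same size. This proves (b) on $\Omega\cap U$. Continuity of the roots gives the remaining points. ∎

**Remark 1.** Comparing dominant roots of a recurrence is the method of Beraha, Kahane and Weiss [13]. The second word, which is available because the delay varies, provides the full symmetric monodromy. It prevents the two ends of the horizon from cancelling a competing root.

### C. Necessity of the threshold

**Theorem 1.** *Let Assumption 1 hold, and consider the delays of Assumption 2.*

*(i) If $\Theta(\bar\tau)<1$, the exchange is stable for all large $N$.*

*(ii) If $\Theta(\bar\tau)>1$, the exchange is unstable for all large $N$. More precisely, if $|\mu|=\mu_*$, then for every large $N$ some word has $\rho(W)>1$. This remains true if (3) is replaced by $X(N+j)=\Xi_jX(N)$, with any matrices $\Xi_j$ independent of $N$.*

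*Proof.* Part (i) is Lemma 2 with $\underline\tau=1$. For (ii), note that the proofs of Lemmas 1 and 3 apply unchanged to any matrices $\Xi_j$. We use only these two lemmas.

Since $\Theta(\bar\tau)>1$, we have $T\ne0$ and $\nu\le\bar\tau$. If $\mu_*|h_\nu|>1$, then Lemma 1 applies with $c_{l,\nu l}=h_\nu^l$ and $l$ large. We may therefore assume that $\mu_*|h_\nu|\le1$, which forces $\nu<\bar\tau$.

By the three-circles theorem, $\varphi(y):=\log(\mu_*\mathcal M(e^y))$ is convex. Also, $\varphi(y)+\nu y\to\log(\mu_*|h_\nu|)\le0$ as $y\to\infty$. For $g>\nu$, define
$$\psi(g):=\min_{y\ge0}\{\varphi(y)+gy\}.$$
This function is concave, hence continuous. It satisfies $\limsup_{g\downarrow\nu}\psi(g)\le0$ and $0<\psi(\bar\tau)\le\varphi(0)$.

Consequently, $0<\psi(g)<\varphi(0)$ on a nonempty open subset of $(\nu,\bar\tau)$. Choose $g$ in this subset. Let $y_*$ be a corresponding minimizer, which must be positive, and put $r_*=e^{y_*}$.

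*Case 1: $\varphi$ is differentiable at $y_*$.* Then $\varphi'(y_*)=-g$. Choose $\nu<g_1<g<g_2<\bar\tau$ with $\mu_*r_*^{g_1}\mathcal M(r_*)>1$. There are radii $1<r'<r_*<r''$ with
$$(r')^{g_2}\mathcal M(r')<r_*^{g_2}\mathcal M(r_*),\qquad (r'')^{g_1}\mathcal M(r'')<r_*^{g_1}\mathcal M(r_*).$$
Apply Cauchy's estimate $|c_{l,m}|\le r^m\mathcal M(r)^l$ at $r'$ for $m>g_2l$, and at $r''$ for $m<g_1l$. Summing the geometric series gives
$$\sum_{m\notin[g_1l,\,g_2l]}|c_{l,m}|r_*^{-m}=o\big(\mathcal M(r_*)^l\big).$$
The sum over all $m$ is at least $\mathcal M(r_*)^l$. Thus, for large $l$, some $m\in[g_1l,g_2l]$ satisfies
$$|\mu^lc_{l,m}|\ge\frac{\big(\mu_*r_*^{g_1}\mathcal M(r_*)\big)^l}{2\bar\tau l}>n.$$
Lemma 1 completes this case.

*Case 2: $\varphi$ has a corner at $y_*$.* After a small change of $g$, we may assume that $g=m_0/l_0$ is rational and that $\varphi'_-(y_*)<-g<\varphi'_+(y_*)$. Put
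$$\beta(z):=z^{m_0}(\mu T(z))^{l_0},\qquad \Lambda:=\max_{|z|=r_*}|\beta(z)|=e^{l_0\psi(g)}>1.$$
At a maximizer on this circle, $z\beta'/\beta$ is real. Its largest and smallest values over the maximizers are the right and left derivatives of $y\mapsto\log\max_{|z|=e^y}|\beta|$ at $y_*$. So there are maximizers $z_+$ and $z_-$ at which $z\beta'/\beta$ is positive and negative, respectively.

Define local inverses by $\beta(\zeta_\pm(v))=e^v\beta(z_\pm)$ and $\zeta_\pm(0)=z_\pm$. For a fixed small $\delta>0$ with $e^{-\delta}\Lambda>1$, and all sufficiently small real $\vartheta$,
$$
\begin{aligned}
|\zeta_+(\delta+\mathrm i\vartheta)|&>r_*>|\zeta_+(-\delta+\mathrm i\vartheta)|,\\
|\zeta_-(\delta+\mathrm i\vartheta)|&<r_*<|\zeta_-(-\delta+\mathrm i\vartheta)|.
\end{aligned}\tag{12}
$$
Take an integer $j$ so large that (12) holds for $|\vartheta|\le\pi/j$. Suppose that (ii) fails, and apply Lemma 3 with $(l,m)=(jl_0,jm_0)$, so that $b=\beta^j$.

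Choose $\chi\in\mathbb R$ such that the ray $e^{\mathrm i\chi}(0,\infty)$ contains no critical value of $b$. For a large $u_0$, set
$$1/s_1(u):=e^{\mathrm i\chi}(e^u\Lambda)^j,\qquad -\delta\le u\le u_0.$$
Then $|s_1(u)|<1$, and the roots of $Q-s_1(u)P$ are simple and move continuously. For suitable $|\vartheta_\pm|\le\pi/j$, two of them are $\zeta_\pm(u+\mathrm i\vartheta_\pm)$ when $|u|\le\delta$. No root lies on $|z|=r_*$ when $u>0$, since $|b|\le\Lambda^j$ there.

Follow the roots that lie outside this circle at $u=u_0$ down to $u=-\delta$. By (12), the followed set contains the branch $\zeta_+$, which ends inside the circle. It omits the branch $\zeta_-$, which ends outside.

By compactness, the same holds for the roots of $F_{(s_1(u),s_2)}$ when $s_2\ne0$ is fixed and small enough. The path then stays in $\Omega$, and the one additional root remains large and belongs to the followed set.

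By Lemma 3(a) and analytic continuation, $|G|=|p_*s_2\prod z_i|$ along the whole path, with the product taken over the followed set. This product is nonzero. At $u=-\delta$, replace the followed root inside the circle by the omitted root outside it. The modulus of the product strictly increases, which contradicts Lemma 3(b). ∎

**Remark 2.** The slope $-\varphi'$ can be read as the group delay of $T$ at its peak on a circle. Each exchange moves an error toward the end of the horizon by this group delay, and toward the start by the communication delay. Informally, instability arises when the two movements balance while the error is amplified.

**Remark 3.** For delays above one, rule (3) uses terminal states of agents beyond the immediate neighbors. Our positive results assume this rule. Theorem 1(ii) also covers local rules, such as the free response $\Xi_j=A^j$.

## V. Consensus analysis

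### A. The constrained protocol

Theorem 1 concerns plans with arbitrary initial values. The next result uses the initialization of [1], keeps all constraints in (1), and concerns the physical states.

**Theorem 2.** *Let Assumption 1 hold, and let $N$ be sufficiently large.*

*(i) Suppose that $\Theta(\bar\tau)<1$. For all sufficiently small initial states with $\sum_i|\mathcal N_i|x_i(0)=0$, and all delays satisfying Assumption 2, the protocol stays feasible and reaches consensus exponentially.*

*(ii) Suppose that $\Theta(\bar\tau)>1$ and $0<|KB|<1$. There is $\kappa>0$, which may depend on $N$ but not on $\bar u,\eta,\epsilon$, with the following property. There are arbitrarily small initial states, and delays satisfying Assumption 2, for which the protocol stays feasible, all corrections $c_i$ vanish, and*
$$\limsup_{t\to\infty}\ \max_{(i,j)\in\mathcal E}\|x_i(t)-x_j(t)\|\ge\kappa\min\{\bar u,\eta,\epsilon\}.$$

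*Proof.* In (i), the component with $\mu=1$ vanishes. By Theorem 1(i), the other components stay uniformly small and decay. Hence $c_i=0$ is always feasible and optimal.

For (ii), note that $h_1=-KB$. Since $\Theta(1)\le\mu_*|h_1|<1$, we have $\bar\tau\ge2$. Also $T\ne h_1/z$, because $\mu_*\mathcal M(1)\ge\Theta(\bar\tau)>1$. Let $d\ge1$ be the least index with $h_{1+d}\ne0$, and take $N\ge d+2$ large enough for Theorem 1(ii).

Let $v$ be a real eigenvector for an eigenvalue $\mu\ne1$ with $|\mu|=\mu_*$. Put $x_i(0)=v_i\xi$ with $K\xi\ne0$. As long as the corrections vanish, the predictions are $v_iX_t(k)$.

*Step 1: the action on residuals.* The initial plan has the form (5), with $R_0(k)=\mu K(X_0(k)-A^k\xi)$ for $k<N$. In particular,
$$R_0(1)=\mu(1-\mu)(KB)(K\xi)\ne0.$$
For a plan of the form (5), let $p:=(R(1),\dots,R(N-1))$. If $p=0$, every word simply shifts the extended plan and produces zero residuals. Therefore all residuals produced during a word $w$ are linear functions of $p$, and $w$ acts on $p$ by a matrix $Z_w$.

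The matrix $W$ maps every plan to one of the form (5). On plans with $p=0$, its powers tend to zero, because $A_\mu$ is Schur. Hence Theorem 1(ii) provides a word with $\rho(Z_w)>1$.

*Step 2: two short words.* Let $L$ be the lower triangular Toeplitz matrix with first column $\mu(h_1,\dots,h_{N-1})^{\mathrm T}$. It is invertible and Schur. Let $J$ be the left shift on $\mathbb R^{N-1}$, and let $e_k$ be the standard basis vectors.

The word $\mathsf a$ of length one has $D_1(0)=0$, so (6) gives $Z_{\mathsf a}=L$. Let $\mathsf b$ be the word $f(1)=f(2)=0$, $f(3)=1$. In this word, $X_2(k)=X_1(k+1)$ for $k<N$, and so $D_3(0)=0$. It follows that
$$Z_{\mathsf b}=LJL,\qquad R_2(0)=R_1(1)=\mu h_1\,p(1).\tag{13}$$

A subspace invariant under $L$ and $LJL$ is invariant under $L^{-1}$, and hence under $J$. It is therefore zero or of the form $\operatorname{span}\{e_1,\dots,e_k\}$. Suppose that $1\le k<N-1$, and put $j=\min\{k,N-1-d\}$. Then $Le_j$ has a nonzero entry in position $j+d>k$, a contradiction. So the matrices $Z_w$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^{N-1}$.

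*Step 3: amplifying and revealing a residual.* The vectors $p$ with $\sup_w\|Z_wp\|<\infty$ form a proper invariant subspace. So do the vectors with $(Z_wp)(1)=0$ for all $w$, including the empty word. Both subspaces are zero.

Thus every $p\ne0$ can be enlarged by any factor. It can also be mapped to some $p'$ with $p'(1)\ne0$, and then $(Lp')(1)\ne0$ as well. The kernel of $LJL$ is spanned by $L^{-1}e_1$, which is not an eigenvector of $L$. Hence $p'$ or $Lp'$ lies outside this kernel. By (13), applying $\mathsf b$ to that vector produces a nonzero $R_t(0)$ and leaves a nonzero residual vector.

By compactness of the unit sphere, there are a finite set of words and $c>0$ with the following property. For every $p\ne0$, the set contains

- an *amplifying* word, with $\|Z_wp\|\ge2\|p\|$, and
- a *revealing* word, with $Z_wp\ne0$ and $|R_t(0)|\ge c\|p\|$ at some time during the word.

*Step 4: the delay sequence.* Fix $\delta>0$, and take $\xi$ so small that $\|X_0\|<\delta$ and $\|p\|<\delta$. Repeat the following cycle forever:

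1. Apply amplifying words until $\|p\|\ge\delta$.
2. Apply one revealing word.
3. Apply $\mathsf a$ until $\|p\|<\delta$.

Every stage ends, and $p$ never vanishes. The set of words is finite and the powers of $L$ are bounded, so all residuals are at most $C\delta$. By (5), all predicted and assumed states are at most $C'\delta$, with $C'$ independent of $\delta$.

Choose $\delta=c_0\min\{\bar u,\eta,\epsilon\}/C'$. Then $c_i=0$ is feasible and optimal at every time, so the constrained protocol follows this trajectory. In every cycle, there is a time with
$$\|X_{t+1}(0)-A_\mu X_t(0)\|=\|B\|\,|R_t(0)|\ge c\delta\|B\|.$$
Hence $\limsup_t\|X_t(0)\|\ge c\delta\|B\|/(1+\|A_\mu\|)$. Since $v$ is not constant, some edge has $v_i\ne v_j$, and the claim follows. ∎

**Remark 4.** On a feasible run with $c_i=0$, the tube constraint and the stability of the matrices $A_{\mu_i}$ bound the limiting disagreement by a constant times $\eta$. Theorem 2(ii) shows that this order is attained when $\eta\le\min\{\bar u,\epsilon\}$. Thus the neighborhood in [1, Theorem 1] cannot in general be reduced to radius $o(\eta)$.

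**Remark 5.** The component with $\mu=1$ follows the free dynamics and enters neither the input constraint nor the tube constraint. The zero-average condition in Theorem 2(i) is needed only because the terminal constraint in (1) is not invariant under common translations.

### B. Limits of the gain design

We say that a gain *tolerates* a class of delays if the exchange is stable for that class for all large $N$. Let $\mathfrak m(A)$ be the product of $\max\{1,|\lambda|\}$ over the eigenvalues $\lambda$ of $A$, and write $\rho=\rho(A)$.

**Corollary 1.** *Consider the delays of Assumption 2.*

*(i) Let $(A,B)$ be stabilizable and $\rho>1$. If $\mu_*\mathfrak m(A)<1$, one admissible gain tolerates every bound $\bar\tau$. If $\mu_*\mathfrak m(A)>1$, no admissible gain does.*

*(ii) If $\mu_*\rho>1$ and $\bar\tau\ge n(\rho+1)/(\rho-1)$, then $\Theta(\bar\tau)\ge\mu_*\rho>1$ for every admissible gain. On a bipartite graph, this applies whenever $\rho>1$.*

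*(iii) For every admissible gain there is $\underline\tau$ such that, for every $\bar\tau\ge\underline\tau$, the gain tolerates the delays with $\tau(t)\ge\min\{t,\underline\tau\}$.*

*Proof.* (i) We have $\Theta(\bar\tau)\le\mu_*\mathcal M(1)$. By convexity of $\varphi$, equality holds once $\bar\tau\ge-\varphi'_+(0)$. For an unstable stabilizable single-input pair, the infimum of $\mathcal M(1)=\|T\|_{H_\infty}$ over all $K$ with $A_K$ Schur equals $\mathfrak m(A)$ [14]. By (4), any such gain with $\mu_*\mathcal M(1)<1$ is admissible. Theorem 1 gives both claims.

(ii) Let $\lambda$ be an eigenvalue of $A$ with $|\lambda|=\rho$. Equation (4) with $\mu=1$ gives $T(\lambda)=1$. For $1\le r\le\rho$, the maximum principle for $zT(z)$ on $|z|\ge r$ gives $r^{\bar\tau}\mathcal M(r)\ge\rho$.

For $r>\rho$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_K$. The function
$$T(z)\prod_{k=1}^n\frac{r(z-\lambda_k)}{r^2-\bar\lambda_kz}$$
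is holomorphic on $|z|\le r$ and has modulus $|T|$ on the boundary. Evaluating it at $\lambda$ and using $|\lambda_k|<1$, we obtain
$$\mathcal M(r)\ge\Big(\frac{r(\rho-1)}{r^2-\rho}\Big)^n\ge\Big(\frac\rho r\Big)^{n(\rho+1)/(\rho-1)}.$$
The last step holds because $\log\frac{r^2-\rho}{r(\rho-1)}$ vanishes at $r=\rho$, and its derivative in $\log r$ is $\frac{r^2+\rho}{r^2-\rho}\le\frac{\rho+1}{\rho-1}$. Thus $r^{\bar\tau}\mathcal M(r)\ge\rho$ for all $r\ge1$.

(iii) Fix $r\in(\rho_0,1)$ and choose $\underline\tau$ with $\mu_*r^{\underline\tau}\mathcal M(r)<1$. Then Lemma 2 applies. ∎

## VI. Examples

**Example 1:** *Two scalar agents.* Let $A=a>1$, $B=1$, $K=-k$ and $\bar\tau\ge2$. Then $\mu_*=1$ and $T(z)=k/(z-a+k)$. Some admissible gain tolerates $\bar\tau$ if and only if
$$a<1+\frac{(\bar\tau-1)^{\bar\tau-1}}{\bar\tau^{\bar\tau}}.\tag{14}$$

Indeed, admissibility requires $k>a-1$. Hence $r^{\bar\tau}T(r)>1$ on $[1,a]$, and $T(r)>(a-1)/(r-1)$ for $r>a$. The minimum of $r^{\bar\tau}/(r-1)$ over $r>1$ is $\bar\tau^{\bar\tau}/(\bar\tau-1)^{\bar\tau-1}$, and $r^{\bar\tau}T(r)\to\infty$. So $\Theta(\bar\tau)>1$ whenever (14) fails.

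If (14) holds, take $r=\bar\tau/(\bar\tau-1)$ and $k$ slightly above $a-1$. This gain is admissible and has $\Theta(\bar\tau)<1$.

**Example 2:** *The unstable oscillators of [1].* Consider four agents on a cycle, so that $(\mu_2,\mu_3,\mu_4)=(0,0,-1)$, with
$$A=\begin{bmatrix}0&1\\-1.15&0\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\0.5\end{bmatrix},\qquad K=[\,0.2748\ \ {-0.3148}\,].$$
The gain is admissible, $KB=-0.02$, and
$$T(z)=\frac{0.02z-0.31841}{z^2+0.02z+0.83159}.$$
At $r=1.6$, the triangle inequality gives
$$\Theta(3)\le1.6^3\cdot\frac{0.35041}{1.69641}<0.85.$$
For $r\ge1$, we have $0<(r^2-0.83159)/r^4\le1/(4\cdot0.83159)$. Hence
$$r^8|T(\mathrm ir)|^2\ge\frac{0.31841^2}{(4\cdot0.83159)^{-2}+0.0004}>1.11,$$
and $\Theta(4)>1.05$. The largest delay bound that this gain tolerates is therefore exactly $3$.

For $\bar\tau=4$ and every sufficiently long horizon, Theorem 2 gives feasible runs that do not reach consensus. This is consistent with the simulation in [1], which uses $\bar\tau=2$ and $N=7$. In contrast, $\rho_0<0.95$, $\mathcal M(0.95)\le6.5$ and $6.5\cdot0.95^{37}<1$. By Lemma 2, the same gain tolerates every bounded range of delays with $\underline\tau=37$.

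Now allow any admissible gain, and write $\det(zI-A_K)=z^2+\alpha z+\gamma$, where $|\gamma|<1$. By (4),
$$|T(\mathrm ir)|^2=\frac{(1.15-\gamma)^2+\alpha^2r^2}{(r^2-\gamma)^2+\alpha^2r^2}.$$
Thus $r^6|T(\mathrm ir)|>1$ on the compact range $1\le r^2\le1.15$. For larger $r$,
$$r^6|T(\mathrm ir)|\ge\frac{0.15\,r^6}{r^2-1}\ge0.15\cdot\frac{27}{4}>1.$$
So no admissible gain tolerates $\bar\tau=6$.

The gain $K=(0.16/1.075)[\,1\ \ {-1}\,]$ is admissible and has $T(z)=-0.16/(z^2+0.99)$. Taking $r^2=1.65$ gives $\Theta(5)<0.85$. The best achievable margin is therefore exactly $5$.

## VII. Conclusion

For single-input agents with common in-order delays, the number $\Theta(\bar\tau)$ separates stability from instability of the prediction exchange at long horizons. Above the threshold, and when $0<|KB|<1$, the constrained protocol can remain feasible while keeping a disagreement of the order of a small tube radius. Lengthening the horizon does not remove the instability. For agents with $\mu_*\rho(A)>1$, gain design postpones it only up to an explicit delay bound.

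The boundary case $\Theta(\bar\tau)=1$ remains open, and we have not quantified how long the horizon must be. Exact thresholds for multi-input agents, link-dependent delays and out-of-order messages are also open.
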